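# Collective Deconvolution below the Matrix Estimation Threshold for Matrices with Few Column Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix estimation asks for the entries of a matrix, given noisy values of a random subset of them. Collective deconvolution asks only for distributions: that of the noise, and that of the signal in each row. We determine how many observations the second problem needs when the noise law is unknown. Consider a bounded $m\times n$ matrix with at most $K\ge2$ distinct columns, where $m\gg K$ and $n\gg K\log K$, sampled at rate $p$ in i.i.d. centered sub-Gaussian noise. The noise distribution can be estimated consistently if and only if $mnp^2/K\to\infty$. The row distributions can be estimated consistently if and only if also $np\to\infty$. For a square matrix the threshold is $\sqrt K$ observations per row, whereas estimating the entries takes at least order $K$. We assume neither monotonicity of the matrix nor symmetry or smoothness of the noise. Our polynomial time estimator recovers the noise and entry distributions with Wasserstein error $O((\log\rho)^{-1/4})$, where $\rho=\min\{m,n,mnp^2\}/K$. For the entry distribution of a square matrix, this order is minimax when $n$ and then $K$ tend to infinity with $\rho$ fixed.

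**Keywords:** Deconvolution, Unknown noise, Matrix estimation, Sample complexity, Minimax rate

## 1. Introduction

In deconvolution one observes samples of $Z=X+N$ and wants the distribution of $X$. Carroll and Hall (1988) and Fan (1991) found the optimal rates when the law of the noise $N$ is known. When it is unknown, something else in the data must tell signal from noise. The usual device is to measure the same $X$ twice (Kotlarski, 1967; Delaigle et al., 2008).

Shah and Song (2018) proposed that the structure of a matrix can play this role. Each row of a noisy, partially observed matrix poses a deconvolution problem, and all rows share one noise law. They call the joint problem *collective deconvolution*. Their algorithm finds pairs of similar columns and treats them as repeated measurements. To find the pairs, they assume that all rows are increasing and bi-Lipschitz in a common column feature, and that the number of observations in each row and column grows. They also take the noise to be symmetric and supersmooth. They single out estimation of the noise as a step that calls for monotonicity.

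This route to the noise passes through the latent structure of the matrix. So does the other obvious route, which estimates the matrix and examines the residuals. It is therefore natural to ask whether collective deconvolution is as hard as matrix estimation.

We show that it is easier. For bounded matrices with $K$ column types in sub-Gaussian noise, the noise law can be learned at the sampling rate at which such a matrix can first be *distinguished from pure noise*. For large $K$, a typical row has then been observed on a vanishing fraction of the column types. Our algorithm neither clusters columns nor estimates entries. It uses a detection statistic to decide which complex zeros of the moment generating function of the data belong to the signal.

The idea of separating signal from noise through complex zeros is due to Gassiat et al. (2022), who study independent copies of a fixed random vector with dependent components. Here there is one deterministic matrix, and the dependence among its observed entries fades as $K$ grows. The question is how weak that dependence may be. Appendix A discusses this and other related works.

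### 1.1. Our Contributions

Our main contribution is the exact order of the sampling threshold for collective deconvolution of matrices with $K$ column types, shown in Table 1. It is attained in polynomial time, with no logarithmic loss.

Table 1: Conditions for consistent estimation. The matrix is bounded and has at most $K\ge2$ distinct columns, with $m\gg K$ and $n\gg K\log K$. The noise is i.i.d., sub-Gaussian and unknown. See Corollary 5.

| Target | Condition | When $m=n$ |
|---|---|---|
| Noise distribution, entry distribution | if and only if $mnp^2\gg K$ | $np\gg\sqrt K$ |
| Distribution of each row | if and only if $mnp^2\gg K$ and $np\gg1$ | $np\gg\sqrt K$ |
| Entries of the matrix | only if $np\gg K$ | $np\gg K$ |

We also find the minimax rate for the signal distributions just above the threshold. Take $m=n$ and $mnp^2=\rho K$ with $\rho\ge2$ fixed, and let $n$ and then $K$ grow. The rate is then $(\log\rho)^{-1/4}$.

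The upper bound tolerates matrices that only approximately have $K$ column types. It therefore covers bounded latent variable models that are Lipschitz in the column feature, with no monotonicity. In these models the noise law is learned once $m$, $n$ and $mnp^2$ diverge, even if most columns are never observed. The method also applies to bounded matrices of rank $K$ that take two values, or whose limiting entry distribution has a moment generating function with only simple zeros.

### 1.2. Organization

Section 2 describes the model and Section 3 states the results. Section 4 presents the algorithm, and Section 5 contains its complete analysis. The lower bounds are proved in Appendices B and C.

## 2. Setup

### 2.1. Problem Statement

Let $A\in[-1,1]^{m\times n}$ be a deterministic matrix, and let
$$Z_{ij}=A_{ij}+N_{ij},$$
where the $N_{ij}$ are i.i.d. with unknown law. Let $M_{ij}$ be i.i.d. Bernoulli$(p)$ variables independent of the noise, with $p$ known. We observe $M$ and the entries $Z_{ij}$ with $M_{ij}=1$.

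Write $F_N$ for the cumulative distribution function (CDF) of the noise. Write $F_A$ for the empirical CDF of all $mn$ entries of $A$, and $F^{(i)}$ for that of row $i$.

**Problem 1** *How large must $p$ be for $F_N$, $F_A$ and $F^{(i)}$ to be recoverable, and can an efficient algorithm reach this limit?*

### 2.2. Performance Metric

We use the loss $\|\hat F-F\|_1=\int|\hat F-F|$. Between CDFs, this is the Wasserstein distance $W_1$.

**Problem 2** *How fast does the optimal expected loss decrease once $p$ passes the limit in Problem 1?*

### 2.3. Operating Model Assumptions

#### 2.3.1. Assumptions on the matrix

For $\eta>0$, let $\mathcal A(K,\eta)$ consist of those $A\in[-1,1]^{m\times n}$ for which some $A^\circ\in[-1,1]^{m\times n}$ with at most $K$ distinct columns satisfies
$$\frac1{mn}\sum_{i,j}\exp\left(|A_{ij}-A^\circ_{ij}|/\eta\right)\le2. \tag{1}$$
The class $\mathcal A(K,0)$ consists of the matrices with $A=A^\circ$. Two examples show the scope of (1).

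- Let $A_{ij}=g(x_i,y_j)$ with $y_j\in[0,1]^d$. Suppose that $g$ is $L$-Lipschitz in $y$ for the maximum norm, and arbitrary in $x$. Rounding $y_j$ to a grid gives $A\in\mathcal A(k^d,2L/k)$ for every integer $k\ge1$.
- Suppose that some ordering of the columns makes every row monotone. For $3\le K\le n$, splitting the columns into $K$ consecutive groups gives mean absolute error at most $4/K$. Since $e^{x/\eta}\le1+\frac x2e^{2/\eta}$ on $[0,2]$, we get $A\in\mathcal A(K,2/\log(K/2))$.

#### 2.3.2. Assumptions on the noise

We assume only that
$$\mathbb E e^{tN}\le e^{t^2}\qquad\text{for all }t\in\mathbb R. \tag{2}$$
This forces $\mathbb EN=0$. Any bounded signal with centered sub-Gaussian noise fits our normalization after rescaling. The noise may be discrete or asymmetric, and its characteristic function may vanish.

### 2.4. Recapping the Model

The results are expressed through
$$s=\min\{m,\ n,\ mnp^2\},\qquad \rho=s/K .$$
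We write $\mathcal R_N$, $\mathcal R_A$ and $\mathcal R_{row}$ for the minimax expected losses for $F_N$, $F_A$ and $F^{(i)}$. The worst case is over $A\in\mathcal A(K,0)$, over noise satisfying (2) and, for $\mathcal R_{row}$, over $i$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## 3. Main Results

### 3.1. Algorithmic Upper Bounds

**Theorem 1 (Few column types)** *There is a polynomial time algorithm which, given $K$ and $\eta$, has the following guarantee. If $A\in\mathcal A(K,\eta)$, the noise satisfies (2) and $\rho\ge2$, then*
$$\mathbb E\|\hat F_N-F_N\|_1+\mathbb E\|\hat F_A-F_A\|_1\le C\left(\sqrt\eta+(\log\rho)^{-1/4}\right).$$
*If also $np\ge2$, then for every row $i$,*
$$\mathbb E\|\hat F^{(i)}-F^{(i)}\|_1\le C\left(\sqrt\eta+(\log\min\{\rho,np\})^{-1/4}\right).$$

In both examples of Section 2.3.1, with $L$ and $d$ fixed, taking $K$ of order $\sqrt s$ makes the first bound $O((\log s)^{-1/4})$.

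A matrix of rank $K$ may have exponentially many distinct columns. The same algorithm still works at the same sampling rate in the following cases.

**Theorem 2 (Low rank)** *Let $A\in[-1,1]^{m\times n}$ have rank at most $K$, and let the noise satisfy (2).*

*(a) If the entries of $A$ take at most two values, the bounds of Theorem 1 hold with $\eta=0$.*

*(b) Consider a sequence of instances with $\rho\to\infty$. Suppose that $F_A$ converges weakly to a law whose moment generating function has only simple complex zeros, such as a uniform law. If the tuning parameter $T$ of the algorithm grows slowly enough, the expected losses of $\hat F_N$ and $\hat F_A$ tend to zero. The same holds for $\hat F^{(i)}$ if $np\to\infty$.*

### 3.2. Information-theoretic Lower Bounds

**Theorem 3 (Threshold)** *There is an absolute constant $C_0$ such that, if $K\ge2$ and $n\ge C_0K\log K$, then for all $m$ and $p$,*
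$$\min\{\mathcal R_A,\mathcal R_{row}\}\ge c\min\left\{1,\frac K{mnp^2}\right\}^{1/4},\qquad \mathcal R_N\ge c\min\left\{1,\frac K{mnp^2}\right\}^{1/2}.$$
*The bounds remain true if $A$ is required to take at most two values.*

In particular, the sampling threshold in Theorem 2(a) is sharp under these conditions on $K$ and $n$. The next result shows that the exponent $1/4$ in Theorem 1 cannot be improved for the signal distributions.

**Theorem 4 (Rate)** *For every $\rho\ge2$ there is $K_0(\rho)$ with the following property. If $K\ge K_0(\rho)$, $m=n$ and $p=\sqrt{\rho K}/n$, then*
$$\liminf_{n\to\infty}\ \min\{\mathcal R_A,\mathcal R_{row}\}\ge c\,(\log\rho)^{-1/4}.$$

**Corollary 5** *Let $K\ge2$, $m/K\to\infty$ and $n/(K\log K)\to\infty$. Each of $\mathcal R_N$ and $\mathcal R_A$ tends to zero if and only if $mnp^2/K\to\infty$. The risk $\mathcal R_{row}$ tends to zero if and only if also $np\to\infty$. The minimax mean squared error for the entries of $A$ tends to zero only if $np/K\to\infty$.*

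**Proof** Theorems 1 and 3 leave two necessary conditions to check. If $np$ is bounded along a subsequence, a given row is unobserved with probability bounded below. That row could then be all zeros or all ones.

For the entries, split the columns into $K$ nearly equal groups, and give each pair of a row and a group an independent random sign. Each sign is unobserved with probability at least $(1-p)^{\lceil n/K\rceil}$. This is bounded below when $np/K$ is bounded. ■

## 4. Algorithm

### 4.1. Generic Recipe

For complex $z$, define
$$\Phi_N(z)=\mathbb Ee^{zN},\qquad \Phi_i(z)=\frac1n\sum_je^{zA_{ij}},\qquad \Phi_A=\frac1m\sum_i\Phi_i,\qquad \Phi_Z=\Phi_A\Phi_N .$$
The product $\Phi_Z$ is easy to estimate, and we must factor it. Because $A$ is bounded, $\Phi_A$ is nearly determined by its zeros in a large disc and by the mean of the data.

To find those zeros, note that
$$\frac{\mathbb Ee^{zZ_{ij}}}{\Phi_Z(z)}=\frac{e^{zA_{ij}}}{\Phi_A(z)} .$$
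The zeros of the noise cancel, while each zero of the signal leaves a pole. Multiply by a candidate function $G$ and keep only the part that is not holomorphic in the disc. This gives a matrix with function-valued entries. If $G$ cancels all the poles, the matrix is zero. Otherwise it is nonzero and has the column types of $A$, so it can be detected by summing over four-cycles of observed entries.

**Algorithm 1: Generic recipe**

1. Compute a matrix $\hat S$ of four-cycle moments, estimate $\Phi_Z$, and choose a circle that avoids its zeros.
2. Find a function $\hat G$ of small norm, with $\hat G(0)=1$, for which $\hat S$ detects no remaining pole.
3. Use $\hat G$ to factor $\Phi_Z$, and apply smoothed Fourier inversion.

### 4.2. Details

#### 4.2.1. Some notations

The algorithm takes $K$ and a parameter $T\ge1$. Set
$$\varepsilon=\rho^{-1/4},\qquad D=\lceil\sqrt s\,\rceil,\qquad \tau=\frac1{\varepsilon s},\qquad \lambda=\varepsilon^2s .$$
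We identify $x\in\mathbb C^D$ with the polynomial $x(z)=\sum_{a=0}^{D-1}x_a(z/4T)^a$.

For a circle $|z|=r$, let $L^2$ be the space of square-integrable functions under normalized arc length, with norm $\|\cdot\|$. Let $H^2$ be the closed span of $1,z,z^2,\dots$, whose elements extend holomorphically to the disc. Let $P_+$ be the orthogonal projection onto $H^2$, and let $P_-=I-P_+$.

#### 4.2.2. Step 1: four-cycle moments

Define $X_{ij}\in\mathbb R^D$ and the symmetric $D\times D$ matrix $\hat S$ by
$$X_{ij}=\frac{M_{ij}}p\left(\frac{(4TZ_{ij})^a}{a!}\right)_{0\le a<D},\qquad \hat S=\frac1{m^2n^2}\sum_{i\ne i'}\sum_{j\ne j'}\langle X_{i'j},X_{i'j'}\rangle\,X_{ij}X_{ij'}^\top . \tag{3}$$
Also put
$$\hat\Phi_{Z,i}(z)=\frac1{np}\sum_jM_{ij}e^{zZ_{ij}},\qquad \hat\Phi_Z=\frac1m\sum_i\hat\Phi_{Z,i}.$$
Choose $r\in[T,2T]$ that maximizes $\min_{|z|=r}|\hat\Phi_Z(z)|$ up to a factor of two.

#### 4.2.3. Step 2: least squares

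For $G\in H^2$, define $L_G:\mathbb C^D\to L^2$ by $L_Gx=P_-(Gx/\hat\Phi_Z)$. Let $\hat G$ minimize
$$\|G\|^2+\lambda\operatorname{tr}\left(L_G(\hat S+\tau I)L_G^*\right) \tag{4}$$
over real polynomials of degree at most $s$ with $G(0)=1$. If $\hat S+\tau I$ is not positive semidefinite, or if nothing was observed, return the CDF of the point mass at zero for every target.

#### 4.2.4. Step 3: inversion

Put $\hat\mu=\hat\Phi_Z'(0)-\hat G'(0)$ and
$$\hat\Psi_A=e^{\hat\mu z}\hat G,\qquad \hat\Psi_i=e^{\hat\mu z}P_+\!\left(\frac{\hat G\,\hat\Phi_{Z,i}}{\hat\Phi_Z}\right),\qquad \hat\Psi_N=e^{-\hat\mu z}\,\frac{P_+\big(\hat\Phi_Z\overline{\hat G}\big)}{\|\hat G\|^2}. \tag{5}$$
Fix an even $C^\infty$ function $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. Let $U=\sqrt T/4$. For each $\hat\Psi$ in (5), define
$$\hat f(x)=\frac1{2\pi}\int e^{-\mathbf itx}\,\psi(t/U)\,\hat\Psi(\mathbf it)\,dt .$$
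On $[-2T,2T]$, the estimate $\hat F(x)$ is $\int_{-2T}^x\hat f$, clipped to $[0,1]$. It equals $0$ to the left of this interval and $1$ to the right.

Step 2 is a strictly convex quadratic problem in at most $s$ variables. The remaining work consists of finite sums, one-dimensional integrals and a grid search for $r$. Inverse polynomial accuracy suffices in each, since we always take $T=O(\sqrt{\log s})$. Thus the algorithm runs in polynomial time.

## 5. Proof of Theorems 1 and 2

Fix $T\ge1$ and $\zeta\in(0,1]$. Throughout this section we assume (2) and
$$\rho\ge(e^{T^2}/\zeta)^\kappa, \tag{6}$$
where $\kappa$ is a large absolute constant. We also assume one of the following conditions.

- **(C1)** $A\in\mathcal A(K,1/(8T))$.
- **(C2)** $A$ has rank at most $K$, and $|\Phi_A|+|\Phi_A'|\ge\zeta$ on $|z|\le2T$.

The letter $B$ denotes a quantity of the form $(e^{T^2}/\zeta)^C$. The exponent $C$ may change from line to line but never depends on $\kappa$. By choosing $\kappa$ last, we can make every term $B\varepsilon^{1/4}$ below smaller than $e^{-T^2}$.

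Let $V_{ij}=\mathbb EX_{ij}$. Since $\mathbb Ee^{8T|Z_{ij}|}\le B$, we have
$$\mathbb E\|X_{ij}\|^2\le B/p,\qquad \|V_{ij}\|\le B,\qquad \sup_{|z|\le2T}\left|V_{ij}(z)-\Phi_N(z)e^{zA_{ij}}\right|\le2^{-D}B . \tag{7}$$
We also use $mnp=\sqrt{mn}\sqrt{mnp^2}\ge s^{3/2}$ and $K/s=\varepsilon^4$.

### 5.1. Step 1 Works

Let $S$ be defined as $\hat S$ in (3), with $V$ in place of $X$ and with the terms $i=i'$ or $j=j'$ included. Then $S=Y^\top Y$, where $Y:\mathbb R^D\to(\mathbb R^D)^{m\times m}$ is given by
$$(Yx)_{ii'}=\frac1{mn}\sum_j\langle x,V_{ij}\rangle V_{i'j}.$$
The error $\hat S-S$ can be much larger than $1/K$, which is the scale we must resolve. We therefore need a relative bound.

**Lemma 6** *With probability at least $1-B\varepsilon$, we have $\frac12S-\tau I\preceq\hat S\preceq2S+\tau I$.*

**Proof** Write $X=V+\xi$. Expand $\hat S$ into sixteen sums, indexed by the set $E$ of positions in the four-cycle at which $\xi$ is chosen. The sum with $E=\emptyset$ differs from $S$ by at most $B(1/m+1/n)\le B/s$ in Frobenius norm.

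Suppose that $|E|\ge2$ and that $E$ meets $u$ rows and $v$ columns. Each summand is centered and has second moment at most $Bp^{-|E|}$. Two summands are uncorrelated unless they use $\xi$ at the same entries. So each is correlated with at most $4m^{2-u}n^{2-v}$ summands. The expected squared Frobenius norm of the normalized sum is therefore at most $B/(m^un^vp^{|E|})$. The denominator is $mn^2p^2$, or $m^2np^2$, or at least $m^2n^2p^4$. In each case it is at least $s^2$.

In the four sums with $|E|=1$, restore the terms with $i=i'$ or $j=j'$. The added part is linear in the independent vectors $\xi_{ij}$, with coefficients of norm at most $B/(mns)$. Its second moment is at most $B/(s^2mnp)\le B/s^2$. The four completed sums add up to $Y^\top\dot Y+\dot Y^\top Y$, where
$$(\dot Yx)_{ii'}=\frac1{mn}\sum_j\Big(\langle x,\xi_{ij}\rangle V_{i'j}+\langle x,V_{ij}\rangle\xi_{i'j}\Big).$$

Fix a unit vector $w=(w_{ii'})$. The first half of $\dot Y^\top w$ is $\frac1{mn}\sum_{i,j}\xi_{ij}\sum_{i'}\langle w_{ii'},V_{i'j}\rangle$. By independence and Cauchy–Schwarz, its second moment is at most
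$$\frac{B}{m^2n^2p}\sum_{i,j}m\sum_{i'}\|w_{ii'}\|^2=\frac B{mnp}.$$
The second half obeys the same bound, with $i$ and $i'$ exchanged. Let $\Pi_Y$ project onto the range of $Y$, which has dimension at most $D$. Summing over an orthonormal basis of that range gives $\mathbb E\|\Pi_Y\dot Y\|_F^2\le BD/(mnp)\le B/s$. Moreover,
$$\left|x^\top(Y^\top\dot Y+\dot Y^\top Y)x\right|=2\left|\langle Yx,\Pi_Y\dot Yx\rangle\right|\le\tfrac12x^\top Sx+2\|\Pi_Y\dot Y\|_F^2\|x\|^2 .$$

Altogether, $|x^\top(\hat S-S)x|\le\frac12x^\top Sx+W\|x\|^2$ for all $x$, where $W\ge0$ and $\mathbb EW\le B/s$. Markov's inequality finishes the proof. ■

**Lemma 7** *With probability at least $1-B\varepsilon$, the following hold. We have $|\hat\Phi_Z-\Phi_Z|\le s^{-1/2}$ on $|z|\le2T$. The functions $|\hat\Phi_Z|$, $|\Phi_Z|$ and $|\Phi_A|$ are at least $1/B$ on $|z|=r$. For all $G\in H^2$ and all $i,j$,*
$$\|L_G\|_{HS}\le B\|G\|,\qquad \left\|L_GV_{ij}-P_-\!\left(Ge^{zA_{ij}}/\Phi_A\right)\right\|\le Bs^{-1/2}\|G\| . \tag{8}$$

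**Proof** At each point of $|z|=4T$, the variance of $\hat\Phi_Z$ is at most $B/(mnp)$. Cauchy's formula gives $\mathbb E\sup_{|z|\le2T}|\hat\Phi_Z-\Phi_Z|^2\le Bs^{-3/2}$. The first claim follows by Markov's inequality.

We use the minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11). If $f$ is holomorphic on $|z|\le2eR$ and $f(0)=1$, then
$$\log|f(z)|\ge-C\log\max_{|w|=2eR}|f(w)|$$
for all $|z|\le R$ outside discs whose radii sum to at most $R/8$. Apply this to $\Phi_Z$ with $R=2T$, noting that $|\Phi_Z(z)|\le e^{|z|+|z|^2}$. Some circle with radius in $[T,2T]$ misses the exceptional discs, and $|\Phi_Z|\ge1/B$ on it. The choice of $r$ and the first claim then bound $|\hat\Phi_Z|$ and $|\Phi_Z|$ from below on $|z|=r$. The bound on $|\Phi_A|$ follows because $|\Phi_N|\le B$ there.

The first bound in (8) holds because $|z/4T|\le1/2$ on the circle. For the second, (7) and $2^{-D}\le s^{-1/2}$ give $|V_{ij}/\hat\Phi_Z-e^{zA_{ij}}/\Phi_A|\le Bs^{-1/2}$ on the circle. ■

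### 5.2. Step 2 Works

We now work on the events of Lemmas 6 and 7. Let $z_1,z_2,\dots$ be the zeros of $\Phi_A$ in $|z|<r$, listed with multiplicity. The target of Step 2 is the normalized Blaschke product
$$G_*(z)=\prod_k\frac{1-z/z_k}{1-z\bar z_k/r^2}.$$
It has real coefficients and satisfies $G_*(0)=1$. On the circle, its modulus is the constant $\beta=\prod_kr/|z_k|$. Since $|\Phi_A(z)|\le e^{|z|}$, Jensen's formula shows that $1\le\beta\le e^r$ and that there are at most $er$ zeros. We may write
$$\Phi_A=G_*e^h,\qquad h(0)=0,\qquad \operatorname{Re}h\le r, \tag{9}$$
with $h$ holomorphic on the closed disc. The last inequality holds on the circle, and hence inside it.

**Lemma 8** *On these events, $\|\hat G-G_*\|\le B\varepsilon^{1/4}$.*

**Proof** For $G\in H^2$, put $W_{ij}=L_GV_{ij}$ and $Q(G)=\operatorname{tr}(L_GSL_G^*)$. Define positive semidefinite $n\times n$ matrices by
$$\Gamma_{jj'}=\frac1{mn}\sum_i\langle W_{ij},W_{ij'}\rangle,\qquad \Sigma_{jj'}=\frac1{mn}\sum_i\langle V_{ij},V_{ij'}\rangle .$$
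Then $Q(G)=\operatorname{tr}(\Gamma\Sigma)$ and $\Gamma\preceq\|L_G\|_{HS}^2\Sigma$. Hence, for every orthogonal projection $\Pi$ of rank at most $K$,
$$(\operatorname{tr}\Pi\Gamma)^2\le K\operatorname{tr}\Gamma^2\le K\,\|L_G\|_{HS}^2\,Q(G). \tag{10}$$

*The target has a small penalty.* We have $|\Phi_A|\ge1/B$ on the circle and $|\Phi_A'|\le e^r$ in the disc. So each $z_k$ is at distance at least $1/B$ from the circle, as is its reflection $r^2/\bar z_k$. Taking the logarithmic derivative gives $\|G_*'\|\le B$. The Taylor polynomial $G_s$ of $G_*$ of degree $\lfloor s\rfloor$ therefore satisfies $\|G_s-G_*\|\le B/s$ and $\|G_s\|\le\beta$.

By (9), $G_*e^{zA_{ij}}/\Phi_A\in H^2$. So (8) gives $\|L_{G_s}V_{ij}\|\le Bs^{-1/2}$, and hence $Q(G_s)\le B/s$. Compare the values of (4) at $\hat G$ and $G_s$, using Lemma 6:
$$\|\hat G\|^2+\tfrac\lambda2Q(\hat G)\le\beta^2+\lambda B(1/s+\tau)\le\beta^2+B\varepsilon . \tag{11}$$
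From now on take $G=\hat G$. Inequalities (8), (10) and (11) give $(\operatorname{tr}\Pi\Gamma)^2\le BK/\lambda=B\varepsilon^2$. Thus
$$\operatorname{tr}\Pi\Gamma\le B\varepsilon . \tag{12}$$

*The minimizer nearly cancels every pole.* We claim that
$$\operatorname{dist}(\hat G/\Phi_A,\ H^2)\le B\sqrt\varepsilon . \tag{13}$$

Assume (C1). Group the columns on which $A^\circ$ agrees, and let $\Pi$ project onto the vectors that are constant on each group. A *cell* $\mathsf c$ is the intersection of a row with a group, and its weight is $w_{\mathsf c}=|\mathsf c|/(mn)$. Let $a_{\mathsf c}$ be the value of $A^\circ$ on the cell. Let $\bar W_{\mathsf c}$ and $\Phi_{\mathsf c}(z)$ be the averages of $W_{ij}$ and $e^{zA_{ij}}$ over the cell. Then
$$\operatorname{tr}\Pi\Gamma=\sum_{\mathsf c}w_{\mathsf c}\|\bar W_{\mathsf c}\|^2 .$$

Call a cell *flat* if the average of $e^{2T|A_{ij}-a_{\mathsf c}|}$ over it is at most $3/2$. By (1) and Jensen's inequality, the average over the whole matrix is at most $2^{1/4}<5/4$. So the flat cells have total weight at least $1/2$. By (12), some flat cell has $\|\bar W_{\mathsf c}\|\le B\sqrt\varepsilon$. By (8), $\hat G\Phi_{\mathsf c}/\Phi_A$ is then within $B\sqrt\varepsilon$ of $H^2$. Flatness gives $|e^{-a_{\mathsf c}z}\Phi_{\mathsf c}(z)-1|\le1/2$ on $|z|\le2T$. Thus $1/\Phi_{\mathsf c}$ is holomorphic and bounded by $B$ on the disc. Multiplying by it proves (13).

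Assume (C2) instead, and let $\Pi$ project onto the row space of $A$. Each row of $A$ has squared norm at most $n$, so
$$\operatorname{tr}\Pi\Gamma\ge\frac1m\sum_i\Big\|\frac1n\sum_jA_{ij}W_{ij}\Big\|^2\ge\Big\|\frac1{mn}\sum_{i,j}A_{ij}W_{ij}\Big\|^2 .$$
By (8) and (12), $\hat G\Phi_A'/\Phi_A$ is within $B\sqrt\varepsilon$ of $H^2$.

We use the corona theorem with polynomial bounds (Garnett, 2007, Chapter VIII). Let $f_1,f_2$ be holomorphic on a disc, with $|f_1|,|f_2|\le1$ and $|f_1|+|f_2|\ge\delta$. Then $g_1f_1+g_2f_2=1$ for some holomorphic $g_1,g_2$ bounded by $C\delta^{-C}$. After scaling, we obtain $g_1\Phi_A+g_2\Phi_A'=1$ with $|g_1|,|g_2|\le B$. The identity $\hat G/\Phi_A=g_1\hat G+g_2\hat G\Phi_A'/\Phi_A$ proves (13).

*The minimizer has no room for further zeros.* Multiply (13) by $e^h$. This gives $\hat G/G_*=H+e$, with $H\in H^2$ and $\|e\|\le B\sqrt\varepsilon$. Averaging $\hat G=G_*H+G_*e$ over the circle gives $|H(0)-1|\le B\sqrt\varepsilon$. Since $|G_*|=\beta$ on the circle, $\langle\hat G,G_*\rangle$ is $\beta^2$ times the average of $\hat G/G_*$. It is therefore within $B\sqrt\varepsilon$ of $\beta^2$. By (11),
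$$\|\hat G-G_*\|^2=\|\hat G\|^2-2\operatorname{Re}\langle\hat G,G_*\rangle+\beta^2\le B\sqrt\varepsilon .\qquad■$$

### 5.3. Step 3 Works

**Theorem 9 (Full version of Theorems 1 and 2)** *Assume (2), (6), and either (C1) or (C2). Then*
$$\mathbb E\|\hat F_N-F_N\|_1+\mathbb E\|\hat F_A-F_A\|_1\le C/\sqrt T .$$
*If also $np\ge(e^{T^2}/\zeta)^\kappa$, then $\mathbb E\|\hat F^{(i)}-F^{(i)}\|_1\le C/\sqrt T$ for every $i$.*

**Proof** The loss never exceeds $CT$. Events of probability at most $Ce^{-T^2}$ may therefore be discarded, and we work on the events above. For row $i$, we also require $|\hat\Phi_{Z,i}-\Phi_i\Phi_N|\le(np)^{-1/4}$ on $|z|\le2T$. As in Lemma 7, this fails with probability at most $B(np)^{-1/2}$.

By (9) and Carathéodory's inequality, the Taylor coefficients of $h$ satisfy $|h_k|\le2r^{1-k}$. Write $h(z)=\mu z+q(z)$ with $\mu=h_1$. Then
$$|\mu|\le2,\qquad |q(z)|\le4|z|^2/T\quad\text{for }|z|\le T/2 . \tag{14}$$
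The noise is centered, so $\mu=\Phi_Z'(0)-G_*'(0)$. Hence $|\hat\mu-\mu|\le B\varepsilon^{1/4}$.

Replace each estimate in (5) by its target, and use $\overline{G_*}/\beta^2=1/G_*$ on the circle. The three expressions become
$$\Psi_A=\Phi_Ae^{-q},\qquad \Psi_i=\Phi_ie^{-q},\qquad \Psi_N=\Phi_Ne^{q}.$$
Every $f\in H^2$ satisfies $|f(z)|\le2\|f\|$ for $|z|\le r/2$. Lemmas 7 and 8 thus give $|\hat\Psi-\Psi|\le B\varepsilon^{1/4}$ on $|z|\le T/2$, with an extra term $B(np)^{-1/4}$ for a row. For large $\kappa$, these errors are at most $Ce^{-T^2}$.

Let $F$ be the target CDF, and let $f$ be defined as $\hat f$ with $\Psi$ in place of $\hat\Psi$. Then $f$ is the convolution of the target law with $k(x)=Uk_0(Ux)$, where $k_0$ has Fourier transform $\psi(w)e^{\pm q(\mathbf iUw)}$. By (14), $|q(\mathbf iUw)|\le1$ for complex $|w|\le2$. Cauchy's estimates bound the first three derivatives of this Fourier transform by an absolute constant. Hence $\int k_0=1$ and $|k_0(x)|\le C(1+|x|)^{-3}$. It follows that
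$$\|F*k-F\|_1\le\int|y|\,|k(y)|\,dy\le C/U .$$

Each target law gives mass at most $2e^{-x^2/4}$ to the complement of $[-x,x]$. So $|(F*k)(-2T)|\le Ce^{-T^2/4}+C(UT)^{-2}$, and the loss outside $[-2T,2T]$ is at most $Ce^{-T^2}$. Clipping does not increase the loss. Therefore
$$\|\hat F-F\|_1\le\frac CU+4T\,|(F*k)(-2T)|+16T^2\|\hat f-f\|_\infty+Ce^{-T^2}\le\frac C{\sqrt T}.\qquad■$$

**Proof of Theorem 1** Take $\zeta=1$ and $T=\min\{1/(8\eta),\sqrt{(\log\rho)/\kappa}\}$. For the rows, replace $\rho$ by $\min\{\rho,np\}$ in the definition of $T$. If $T<1$, the point mass at zero already meets the stated bound. ■

**Proof of Theorem 2** (a) Let the two values be $a$ and $a'$, where $a$ has frequency $\alpha\ge1/2$. If $|a-a'|\le1/(8T)$, then (C1) holds with $A^\circ\equiv a$. Otherwise, the identity $\Phi_A'-a'\Phi_A=\alpha(a-a')e^{az}$ gives
$$|\Phi_A|+|\Phi_A'|\ge\frac{e^{-2T}}{16T}\ge e^{-5T^2}\qquad\text{on }|z|\le2T .$$
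So (C2) holds with $\zeta=e^{-5T^2}$. Choose $T$ as in the preceding proof, with $\eta=0$ and with $6\kappa$ in place of $\kappa$.

(b) Weak convergence on $[-1,1]$ implies locally uniform convergence of $\Phi_A$ and $\Phi_A'$. The two limits have no common zero. So for each fixed $T$, conditions (C2) and (6) eventually hold with a fixed $\zeta>0$. Apply Theorem 9 and let $T$ grow by a diagonal argument. ■

## 6. Discussion

The saving over matrix estimation comes from a cancellation. All entries share one noise law, so a zero of $\Phi_N$ annihilates the whole matrix of expected transforms at once. Deciding whether a matrix is zero takes far fewer observations than estimating it. The argument needs identically distributed noise. It also needs a bounded signal, since zeros say nothing about a Gaussian factor.

Three questions remain open here. First, Theorem 4 gives the exact rate only near the threshold, and Theorem 1 need not be optimal on smaller classes. For instance, Shah and Song (2018) state a faster logarithmic rate for the row CDFs under their stronger assumptions. Second, for $F_N$ we have determined the threshold but not the exact rate. Third, we do not know the threshold for rank-$K$ matrices when $\Phi_A$ has multiple zeros.

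## References

R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66(10), 2020.

J. Banks, C. Moore, J. Neeman, and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. In *Conference on Learning Theory*, 2016.

S. Boucheron, G. Lugosi, and P. Massart. Concentration inequalities using the entropy method. *The Annals of Probability*, 31(3), 2003.

M. Brennan, G. Bresler, and B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011, 2021.

S. Cao, P. Liang, and G. Valiant. One-sided matrix completion from two observations per row. In *International Conference on Machine Learning*, 2023.

J. Capitao-Miniconi, É. Gassiat, and L. Lehéricy. Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014, 2024.

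R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association*, 83(404), 1988.

S. Chatterjee. Matrix estimation by universal singular value thresholding. *The Annals of Statistics*, 43(1), 2015.

A. Delaigle, P. Hall, and A. Meister. On deconvolution with repeated measurements. *The Annals of Statistics*, 36(2), 2008.

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics*, 19(3), 1991.

N. Flammarion, C. Mao, and P. Rigollet. Optimal rates of statistical seriation. *Bernoulli*, 25(1), 2019.

G. Franguridi and H. R. Moon. Kotlarski's lemma for dyadic models. arXiv:2502.02734, 2025.

C. Gao, Y. Lu, Z. Ma, and H. H. Zhou. Optimal estimation and completion of matrices with biclustering structures. *Journal of Machine Learning Research*, 17, 2016.

J. B. Garnett. *Bounded Analytic Functions*. Revised first edition, Springer, 2007.

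É. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *The Annals of Statistics*, 50(1), 2022.

S. Janson. Random regular graphs: asymptotic distributions and contiguity. *Combinatorics, Probability and Computing*, 4(4), 1995.

W. Kong and G. Valiant. Spectrum estimation from samples. *The Annals of Statistics*, 45(5), 2017.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems*, 2018.

I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20(1), 1967.

B. Ya. Levin. *Distribution of Zeros of Entire Functions*. Revised edition, American Mathematical Society, 1980.

T. Li and Q. Vuong. Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis*, 65(2), 1998.

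E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 162, 2015.

S. U. Pillai and B. Liang. Blind image deconvolution using a robust GCD approach. *IEEE Transactions on Image Processing*, 8(2), 1999.

D. Shah and D. Song. Monotone matrix estimation via robust deconvolution. arXiv:1803.03469, 2018.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48(4), 2020.

H. R. Zhang, Z. Zhang, H. L. Nguyen, and G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213, 2026.

## Appendix A. Related Works

Deconvolution from repeated measurements begins with Kotlarski (1967). Estimators were developed by Li and Vuong (1998), Delaigle et al. (2008) and Capitao-Miniconi et al. (2024). Franguridi and Moon (2025) extend Kotlarski's identification argument to matrices that are sums of a row effect, a column effect and noise.

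The closest work in method is Gassiat et al. (2022). They show that a light-tailed random vector with suitably dependent components can be separated from noise with independent components. Their proof compares complex zeros. Their estimator minimizes a contrast over a fixed closed class of transforms that satisfy a qualitative dependence condition. In that setting they allow more general noise than we do, and obtain a faster logarithmic rate. Their bounds are asymptotic in the number of independent copies. They do not track the strength of the dependence, which is what determines our threshold. Recovering a common convolution factor as a greatest common divisor is also an established idea in signal processing (Pillai and Liang, 1999). The extremal property of Blaschke products behind Step 2 is classical (Garnett, 2007).

Matrix estimation has been studied for low-rank and latent variable models (Chatterjee, 2015), biclustered matrices (Gao et al., 2016) and permuted monotone matrices (Flammarion et al., 2019). When such an estimator is consistent, its residuals estimate the noise law. Corollary 5 includes sampling rates at which no consistent estimator of the entries exists. Cao et al. (2023) and Zhang et al. (2026) also work below the completion threshold, where they recover one-sided second moments.

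Kong and Valiant (2017, 2018) use cycle and path statistics to estimate covariance spectra and residual variances, from too few samples to fit the model itself. Brennan et al. (2021) show that the number of four-cycles governs when a bipartite masked Wishart matrix differs from one with independent entries. Theorem 3 has the same scaling, for a discrete prior. Lemma 11 adapts small subgraph conditioning (Janson, 1995), as used for block models by Mossel et al. (2015) and Banks et al. (2016). The Hermite norm in Lemma 12 is standard in moment-matching lower bounds; see Wu and Yang (2020).

## Appendix B. Lower Bound: Proof of Theorem 3

Auxiliary notation in Appendices B and C is local to each appendix.

### B.1. An Exponential Moment Bound

**Lemma 10** *Let $y$ be a vector of independent uniform signs, and let $f(y)=\sum_{S\ne\emptyset}a_S\prod_{j\in S}y_j$. If $\|\nabla^2f(y)\|_{op}\le1/10$ for every sign vector $y$, then*
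$$\log\mathbb Ee^f\le8\sum_S|S|a_S^2 .$$

**Proof** We use Theorem 2 of Boucheron et al. (2003). Let $W$ be a function of independent variables, and let $W^{(j)}$ be obtained by resampling variable $j$. Put $V_+=\mathbb E[\sum_j(W-W^{(j)})_+^2\mid y]$. For $t,u>0$ with $tu<1$, the theorem states that
$$\log\mathbb Ee^{t(W-\mathbb EW)}\le\frac{tu}{1-tu}\log\mathbb Ee^{tV_+/u}.$$

Let $h=\|\nabla f\|^2$. For $W=f$ we have $V_+\le2h$. Taking $t=1$ and $u=1/2$ gives $\log\mathbb Ee^f\le\log\mathbb Ee^{4h}$.

By convexity of the squared norm, flipping $y_j$ decreases $h$ by at most $4|(\nabla^2f\,\nabla f)_j|$. So for $W=h$ we have $V_+\le0.08\,h$. Taking $t=4$ and $u=0.08$ gives $\log\mathbb Ee^{4h}\le4\mathbb Eh+\frac12\log\mathbb Ee^{4h}$. Finally, $\mathbb Eh=\sum_S|S|a_S^2$. ■

### B.2. Completing the Proof

Let $k=\lfloor K/2\rfloor$, $b=n/k$ and $\delta\in(0,1]$. We compare two hypotheses.

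- Under $H_0$, we have $A=0$. The noise is a standard Gaussian plus an independent uniform element of $\{\pm\delta\}$.
- Under $H_1$, we have $A_{ij}=\delta\,w_j\,c_{i\sigma_j}$ and the noise is standard Gaussian. The $w_j$ and $c_{il}$ are uniform signs, the $\sigma_j$ are uniform on $[k]$, and all are independent.

Both matrices lie in $\mathcal A(K,0)$ and take at most two values. Both noise laws satisfy (2). The entry distributions are at distance $\delta$, as are the row distributions. Testing against $\cos x$ shows that the noise laws are at distance at least $e^{-1/2}(1-\cos\delta)\ge\delta^2/4$.

Choose $\delta^4=\min\{1,c_0k/(4mnp^2)\}$, with $c_0$ a small absolute constant. By Le Cam's two-point method, it suffices to show that the total variation distance between the hypotheses is at most $1/2$.

The likelihood ratio $L$ is the prior average of $\prod_{i,j}(1+M_{ij}w_jc_{i\sigma_j}\tanh(\delta Z_{ij}))$. Put $\theta=p\,\mathbb E_0\tanh^2(\delta Z)\le2p\delta^2$ and $\gamma=mb\theta^2\le c_0$. Let primes denote an independent copy of the prior, and put $y_j=w_jw_j'$. Then
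$$\mathbb E_0L^2=\mathbb E\prod_{i,j}\left(1+\theta\,y_j\,c_{i\sigma_j}c'_{i\sigma'_j}\right). \tag{15}$$
Since $(m\theta)(b\theta)=\gamma$, one of the following two cases holds.

**Case 1: $m\theta\le\sqrt\gamma$.** Let $S$ range over the nonempty subsets of $[m]$ of even size, and put $R_S=\frac1k\sum_l\prod_{i\in S}c_{il}$. Averaging (15) over the column variables gives
$$\mathbb E_0L^2=\mathbb E\Big(1+\sum_S\theta^{|S|}R_SR_S'\Big)^n\le\mathbb E\exp\Big(n\sum_S\theta^{|S|}R_SR_S'\Big).$$
Given $c'$, the exponent is a sum of $k$ independent copies of a polynomial in $m$ signs, with coefficients $b\theta^{|S|}R_S'$. The absolute row sums of its Hessian are at most $bm\theta^2e^{m\theta}\le2\gamma$. Lemma 10 gives
$$\mathbb E_0L^2\le\mathbb E\exp\Big(\frac{8b^2}k\Big\|\sum_{l=1}^kv_l\Big\|^2\Big),\qquad v_l=\Big(\sqrt{|S|}\,\theta^{|S|}\prod_{i\in S}c'_{il}\Big)_S .$$
The $v_l$ are independent and centered, with $\|v_l\|^2\le2m^2\theta^4$. By the bounded differences inequality, $Y=\|\sum_lv_l\|/\sqrt{2km^2\theta^4}$ satisfies $\mathbb P(Y>1+t)\le e^{-t^2/2}$. Hence $\mathbb E_0L^2\le\mathbb Ee^{16\gamma^2Y^2}\le1+C\gamma^2$, which suffices.

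**Case 2: $b\theta\le\sqrt\gamma$.** Let $\mathcal B$ be the event that no label is used more than $2b$ times. Then $\mathbb P(\mathcal B^c)\le ke^{-b/3}$, which is as small as we wish when $C_0$ is large. Define $\tilde L$ by inserting $\mathbb I_{\mathcal B}$ in the prior average.

Form the bipartite multigraph on two copies of $[k]$ whose $j$th edge is $(\sigma_j,\sigma_j')$. On $\mathcal B\cap\mathcal B'$ its degrees are at most $2b$. Write $y_E=\prod_{j\in E}y_j$. Averaging over $c$ and $c'$ gives
$$\mathbb E_0\tilde L^2=\mathbb E\,\mathbb I_{\mathcal B\cap\mathcal B'}\Big(\sum_E\theta^{|E|}y_E\Big)^m,$$
where $E$ ranges over the edge sets in which every degree is even.

Each such $E$ is a disjoint union of cycles $\mathsf C$, where two parallel edges count as a cycle. So, as a power series in $y$, the $m$th power is dominated coefficientwise by $e^f$, where
$$f=m\sum_{\mathsf C}\theta^{|\mathsf C|}y_{\mathsf C}.$$
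Every monomial in $y$ has nonnegative mean, so we may replace the power by $e^f$. At most $(2b)^{t-1}$ cycles of length $t$ contain a given edge. The absolute row sums of $\nabla^2f$ are thus at most $m\sum_{t\ge2}t(2b)^{t-1}\theta^t\le C\gamma$. By Lemma 10,
$$\mathbb E_0\tilde L^2\le\mathbb E\,\mathbb I_{\mathcal B\cap\mathcal B'}\exp\Big(8m^2\sum_{\mathsf C}|\mathsf C|\,\theta^{2|\mathsf C|}\Big).$$

Reveal the edges in order. Let $Y_j$ be the contribution to this exponent from the cycles whose last edge is $j$. Set $Y_j=0$ if the earlier edges already create a degree above $2b$. Such a cycle consists of edge $j$ and an earlier path from $\sigma_j$ to $\sigma_j'$. Summing over all paths that start at $\sigma_j$ gives
$$Y_j\le\bar y:=8m^2\sum_{t\ge2}t(2b)^{t-1}\theta^{2t}\le C\gamma^2/b\le1 .$$
Since $\sigma_j'$ is uniform, the conditional mean of $Y_j$ given the earlier edges is at most $\bar y/k$. The conditional mean of $e^{Y_j}$ is then at most $1+2\bar y/k$. Hence $\mathbb E_0\tilde L^2\le e^{2b\bar y}\le e^{C\gamma^2}$, and
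$$\mathbb E_0|L-1|\le\mathbb P(\mathcal B^c)+\left(e^{C\gamma^2}-1+2\mathbb P(\mathcal B^c)\right)^{1/2}\le1 .$$
So the total variation distance is at most $1/2$. ■

## Appendix C. Lower Bound: Proof of Theorem 4

Above the threshold, the presence of structure can be detected, so both hypotheses must be structured. We first show that, for balanced priors, only the four-cycles are informative. We then build two such priors whose four-cycles look alike.

### C.1. Only Four-cycles Matter

A *balanced block* consists of a noise law $\nu$ and a function $g:\mathcal X\times\mathcal U\to[-1,1]$ on finite sets. We require every row and every column of $g$ to have the same empirical law $P_g$. Put $Q=P_g*\nu$ and
$$\ell(x,u)=\frac{d(\delta_{g(x,u)}*\nu)}{dQ}-1\in L^2(Q).$$
These functions are bounded. They average to zero over $x$, and also over $u$.

In the *$k$-fold prior*, row $i$ has a label $(x_{i1},\dots,x_{ik})\in\mathcal X^k$ and column $j$ has a label $(v_j,u_j)\in[k]\times\mathcal U$. All labels are independent and uniform, and $A_{ij}=g(x_{iv_j},u_j)$. The matrix has at most $K'=k|\mathcal U|$ distinct columns.

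The four entries of $Z$ on a four-cycle have the following density with respect to $Q^{\otimes4}$:
$$f=1+\frac\Theta k,\qquad \Theta=\mathbb E_{u,u'}\left[\Lambda(u,u')^{\otimes2}\right],\qquad \Lambda(u,u')=\mathbb E_x\left[\ell(x,u)\otimes\ell(x,u')\right]. \tag{16}$$
Indeed, every proper nonempty subset of the four edges has a vertex of degree one, and averaging over that vertex gives zero. The remaining term vanishes unless the two columns share their label $v$.

Let $m=n$ and $p=d/n$. Let $L$ be the likelihood ratio of this model against the model in which the $Z_{ij}$ are i.i.d. with law $Q$. Let $L_4$ be its conditional expectation under the latter model, given $M$ and the entries that lie on four-cycles of $M$.

**Lemma 11** *Fix a balanced block and $\rho'>0$, and let $d=d(k)$ satisfy $d^2\le\rho'k$. Then*
$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb E_Q|L-L_4|=0 .$$

**Proof** In this proof, constants may depend on the block and on $\rho'$, but not on $k$ or $n$. We use $x$, $u$ and $\ell(x,u)$ for the full labels of the $k$-fold prior. For pairs $\xi=(x,x')$ and $\omega=(u,u')$, put
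$$\mathsf k(\xi,\omega)=\langle\ell(x,u),\ell(x',u')\rangle_{L^2(Q)}\ge-1 .$$
This kernel averages to zero in each argument. For a $K'\times K'$ matrix $\Delta$, put $Y_\Delta(\xi)=\sum_\omega\Delta_\omega\mathsf k(\xi,\omega)$.

The vector $X=(\ell(x,u))_u$ consists of $k$ independent, centered, bounded pieces of fixed finite dimension. Hence $\mathbb Ee^{\langle w,X\rangle}\le e^{C\|w\|^2}$ for all $w$. We have $Y_\Delta=\langle X,\Delta X'\rangle$, so $\mathbb E_\xi Y_\Delta^2\le C\|\Delta\|_F^2$. With $\mathsf g$ a standard Gaussian vector, we also have
$$\mathbb E_\xi e^{Y_\Delta}\le\mathbb Ee^{C\|\Delta X'\|^2}=\mathbb Ee^{\sqrt{2C}\langle\mathsf g,\Delta X'\rangle}\le\mathbb Ee^{2C^2\|\Delta^\top\mathsf g\|^2}\le e^{C'\|\Delta\|_F^2}, \tag{17}$$
provided that $\|\Delta\|_{op}$ is below a small constant.

Let $s_l$ be the singular values of $\mathsf k$ under the uniform measures, and put $a_l=d^2s_l^2$. The second moment bound gives $s_l^2\le C/k^2$. By (16), $\sum_ls_l^4$ equals $\chi:=\|f-1\|^2_{L^2(Q^{\otimes4})}$. Thus
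$$\max_la_l\le C/k,\qquad \sum_la_l^2=d^4\chi\le C . \tag{18}$$

Let $\mathcal B$ be the event that no column label is used more than $2n/K'$ times. Its probability tends to one. Define $\tilde L$ by inserting $\mathbb I_{\mathcal B}$ in the prior average. Then
$$\mathbb E_Q\tilde L^2=\mathbb E\,\mathbb I_{\mathcal B\cap\mathcal B'}H_n,\qquad H_n=\Big(\mathbb E_\xi\prod_j\big(1+p\,\mathsf k(\xi,\omega_j)\big)\Big)^n .$$

*Uniform integrability.* Let $\Delta$ be the empirical law of the $\omega_j$ minus the uniform law. Let $\mathrm{KL}$ be the relative entropy of that empirical law from the uniform law. On $\mathcal B\cap\mathcal B'$ we have $\|d\Delta\|_{op}\le3d/K'$, which is small for large $k$. So (17) gives $H_n\le\exp(Cd^2n\|\Delta\|_F^2)$.

On the same event, the empirical law has density at most $2K'$. For $t\in[0,2K']$,
$$t\log t-t+1\ge c\,\frac{\log K'}{K'}(t-1)^2 .$$
This yields $\mathrm{KL}\ge cK'\log K'\,\|\Delta\|_F^2$. For large $k$ we conclude that $\mathbb I_{\mathcal B\cap\mathcal B'}H_n^2\le e^{n\mathrm{KL}/2}$. Agrawal (2020) proves that $\mathbb Ee^{tn\mathrm{KL}}\le(1-t)^{-(a-1)}$ for $0\le t<1$ on an alphabet of size $a$. So the variables $\mathbb I_{\mathcal B\cap\mathcal B'}H_n$ are uniformly integrable in $n$.

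*The limit.* Since $\Delta=O_P(n^{-1/2})$ and $\mathbb E_\xi Y_\Delta=0$, Taylor expansion gives
$$\log H_n=\frac{d^2}2\left(n\,\mathbb E_\xi Y_\Delta^2-\mathbb E\,\mathsf k^2\right)+o_P(1).$$
By the central limit theorem, this converges in law to $\frac12\sum_la_l(\mathsf g_l^2-1)$. Using (18), we obtain
$$\lim_n\mathbb E_Q\tilde L^2=\prod_l(1-a_l)^{-1/2}e^{-a_l/2}=e^{d^4\chi/4}+O(1/k). \tag{19}$$

*Comparison with four-cycles.* The number of four-cycles in $M$ converges in law to Poisson$(d^4/4)$. With probability tending to one they are vertex-disjoint, and then $L_4$ is the product of $f$ over them. So $L_4$ converges in law to a variable with second moment $e^{d^4\chi/4}$.

Let $\tilde L_4$ be the corresponding conditional expectation of $\tilde L$. Both $L-\tilde L$ and $L_4-\tilde L_4$ tend to zero in $L^1$. By Fatou's lemma, $\liminf_n\mathbb E_Q\tilde L_4^2\ge e^{d^4\chi/4}$. Together with (19), this gives
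$$\limsup_n\mathbb E_Q(\tilde L-\tilde L_4)^2=\limsup_n\left(\mathbb E_Q\tilde L^2-\mathbb E_Q\tilde L_4^2\right)=O(1/k).\qquad■$$

### C.2. An Approximate Inverse of a Convolution

Let $T\ge2$ be an integer. Let $\pi$ be the law of the average of $T$ independent uniform signs. Its moment generating function is $\cosh(z/T)^T$, which has no zeros in $|z|\le T$.

Let $\mathcal G$ be the standard Gaussian law. For a compactly supported signed measure $\alpha$, Hermite expansion gives
$$\|\alpha\|_*^2:=\left\|\frac{d(\alpha*\mathcal G)}{d\mathcal G}\right\|_{L^2(\mathcal G)}^2=\sum_{j\ge0}j!\,c_j^2,\qquad\text{where }\int e^{zx}\,d\alpha(x)=\sum_jc_jz^j .$$

**Lemma 12** *There is a finite symmetric grid in $[-e^{-T^2},e^{-T^2}]$ with the following property. For each $a$ in the support of $\pi$, some signed measure $\gamma_a$ on the grid has rational weights, has total mass one, and satisfies*
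$$\|\gamma_a*\pi-\delta_a\|_*\le Ce^{-cT^2}.$$

**Proof** Let $J=\lfloor T^2/4\rfloor$. Let $u_a$ be the Taylor polynomial of degree $J$ of $e^{az}/\cosh(z/T)^T$. Its coefficients are rational. Since $|\cosh(z/T)|\ge\cos1>1/2$ on $|z|\le T$, its $l$th coefficient is at most $(2e)^TT^{-l}$ in absolute value.

The Taylor coefficients $c_j$ of $u_a(z)\cosh(z/T)^T-e^{az}$ vanish for $j\le J$. For $j>J$, apply Cauchy's estimate on $|z|=2\sqrt j>T$. Using $j!\le j^j$ and $\log t\le t/e$, we get
$$\sqrt{j!}\,|c_j|\le(J+2)(2e)^T\,(4j/T^2)^{J/2}\,e^{2\sqrt j}\,2^{-j}\le(J+2)(2e)^T\,e^{2\sqrt j-j/2}.$$
Hence $\sum_jj!\,c_j^2\le Ce^{-cT^2}$.

For rational $h\in(0,1]$, let $\gamma_a$ be the signed measure on $\{-Jh,\dots,Jh\}$ with transform $u_a(\sinh(hz)/h)$. It has rational weights and total mass one. As $h\to0$, the Taylor coefficients of the transform of $\gamma_a*\pi-\delta_a$ converge to the $c_j$. They are dominated by the coefficients of one entire function of exponential type. By dominated convergence, any small enough $h$ works. ■

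### C.3. Completing the Proof

Let $P$ be the uniform law on the grid of Lemma 12, and let $\bar\gamma=\int\gamma_a\,d\pi(a)$. Choose an integer $q\ge2$ such that each
$$P_a=P+(\gamma_a-\bar\gamma)/q$$
is a probability law whose weights are multiples of $q^{-4}$. Any large multiple of a common denominator of the weights of $P$ and the $\gamma_a-\bar\gamma$ will do. Put $H=2^T$, and fix a list of $H$ numbers with empirical law $\pi$. We define two balanced blocks.

- **Block 1** has column set $[H]$. A row is a uniformly random arrangement $(a_u)_{u\in[H]}$ of the list. The noise law is $P*\mathcal G$.
- **Block 0** has column set $[H]\times[q^4]$. To generate a row, first draw an arrangement $(a_u)$ as above. Then, independently for each $u$, fill $\{u\}\times[q^4]$ with a uniformly random arrangement of grid points with empirical law $P_{a_u}$. The noise law is $\pi*\mathcal G$.

The entry laws are $\pi$ and $P$, respectively. Both blocks have $Q=\pi*P*\mathcal G$, and both noise laws satisfy (2).

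*The four-cycle laws.* Write $\ell[\alpha]=d(\alpha*\mathcal G)/dQ$. Jensen's inequality gives $dQ/d\mathcal G\ge1/e$, so $\|\ell[\alpha]\|_{L^2(Q)}\le\sqrt e\,\|\alpha\|_*$. Put
$$e^1_a=\ell[(\delta_a-\pi)*P],\qquad e^0_a=\ell[(\gamma_a-\bar\gamma)*\pi],\qquad \Lambda_t=\int e^t_a\otimes e^t_a\,d\pi(a)\quad(t=0,1).$$
The map $a\mapsto\delta_a$ is bounded and Lipschitz on $[-2,2]$ for $\|\cdot\|_*$. With Lemma 12, this gives $\|e_a^1\|\le C$ and $\|e_a^1-e_a^0\|\le Ce^{-cT^2}$.

In Block 1 we have $\ell(x,u)=e^1_{a_u}$, and these vectors sum to zero over $u$. Hence $\Lambda(u,u')=\Lambda_1(H\,\mathbb I\{u=u'\}-1)/(H-1)$.

In Block 0, $\ell(x,(u,w))$ equals $e^0_{a_u}/q$ plus a residual. Given $(a_u)$, the residuals are centered, are independent across $u$, and sum to zero over $w$. The grid lies within $e^{-T^2}$ of zero, so $\ell(x,(u,w))$ and the residuals have norm at most $Ce^{-T^2}$. Let $\Lambda_r$ be the second moment tensor of a residual. Then
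$$\Lambda((u,w),(u',w'))=\frac{\Lambda_0}{q^2}\cdot\frac{H\,\mathbb I\{u=u'\}-1}{H-1}+\Lambda_r\,\mathbb I\{u=u'\}\,\frac{q^4\,\mathbb I\{w=w'\}-1}{q^4-1}.$$
The two scalar kernels are orthogonal. So (16) gives
$$\Theta_1=\frac{\Lambda_1^{\otimes2}}{H-1},\qquad \Theta_0=\frac{\Lambda_0^{\otimes2}}{q^4(H-1)}+\frac{\Lambda_r^{\otimes2}}{H(q^4-1)} .$$

Let $k=\lfloor K/(Hq^4)\rfloor$. Use the $k$-fold prior of Block 0 and the $kq^4$-fold prior of Block 1. Both are supported on $\mathcal A(K,0)$. For large $K$, their four-cycle densities satisfy $f_1\ge1/2$ and
$$\|f_0-f_1\|_{L^2(Q^{\otimes4})}\le Ce^{-cT^2}/K,$$
with absolute constants. The relative entropy between the two laws of one four-cycle is therefore at most $Ce^{-cT^2}/K^2$.

*Indistinguishability.* Here $d^2=\rho K$, so the expected number of four-cycles is at most $\rho^2K^2/4$. They are vertex-disjoint with probability tending to one. By Pinsker's inequality, the two laws of the mask and the four-cycle entries have total variation distance at most $C\rho e^{-cT^2}+o(1)$. Take $T=\lceil C_1\sqrt{\log\rho}\,\rceil$, with an absolute constant $C_1$ that makes the first term at most $1/4$.

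The two blocks now depend only on $\rho$. Apply Lemma 11 to each. For $K\ge K_0(\rho)$ and all large $n$, the laws of the full data under the two priors have total variation distance at most $1/2$.

*Separation.* Under the prior from Block 0, every entry has absolute value at most $e^{-T^2}$. Under the prior from Block 1, the frequencies of the column labels converge to uniform. So the mean absolute entry of each row converges in probability, uniformly over rows, to
$$\int|a|\,d\pi(a)\ge(3T)^{-1/2}.$$
The last bound follows from the second and fourth moments of $\pi$. The mean absolute value is $1$-Lipschitz for our loss. Thus the targets $F_A$, and likewise $F^{(i)}$, are separated by $c/\sqrt T$ with probability tending to one. Le Cam's method gives a risk of at least $c/\sqrt T\ge c(\log\rho)^{-1/4}$. ■
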